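# Exact Interval Estimates for Eigenvectors over the Max-Plus Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact outer estimate of the minimal solutions of an interval Bellman equation over the max-plus algebra is known to be computable in polynomial time. We pose the same problem for the normalized eigenvectors of an irreducible interval matrix of order $n$. The exact estimate can be found in $n^{O(\log n)}$ operations. Under the Exponential Time Hypothesis it cannot be found in time $n^{o(\log n)}$, so the problem is neither polynomial nor $NP$-hard. The same holds for deciding whether a given box contains an eigenvector. Unconditionally, the eigenvectors lying in a box form $n^{\Theta(\log n)}$ connected components in the worst case.

**MSC codes:** 65G40, 15A80, 68Q17, 68Q25.

## Introduction

G. L. Litvinov and A. N. Sobolevskiĭ [1] showed that interval uncertainty in the Bellman equation $X=AX\oplus B$ costs almost nothing. The least interval containing all minimal solutions is obtained by solving the equation twice, with the lower and with the upper data ([1], Theorem 4). The analogous problem of traditional interval analysis is $NP$-hard.

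They also constructed an interval eigenvector of an interval matrix $\mathbf A$ ([1], Proposition 12). Its bounds are eigenvectors of the lower and the upper matrix, and it need not enclose the eigenvectors of the matrices in between. This suggests a question. *What does it cost to find the least interval vector containing the normalized eigenvectors of all matrices $A\in\mathbf A$?* For a discrete event system with uncertain constant delays, this vector gives the exact range of the time offsets between events in a steady regime.

The answer falls strictly between the two cases contrasted in [1]. *The estimate can be computed in $n^{O(\log n)}$ operations, and under the Exponential Time Hypothesis the exponent cannot be lowered to $o(\log n)$.* The lower bound holds even if every $A\in\mathbf A$ has just one normalized eigenvector. The same growth rate appears, with no hypothesis, in the geometry of the problem: the eigenvectors attaining one of the bounds can form $n^{\Omega(\log n)}$ connected components.

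K. Cechlárová [3] showed how to test whether a *given* vector is an eigenvector of some $A\in\mathbf A$. Other quantified notions of interval eigenvector are studied in [4, 5]. Her criterion is a two-sided max-linear system with one parameter, the eigenvalue. For the two-sided eigenproblem, which is also of this kind, S. Gaubert and S. Sergeev [6] gave a pseudo-polynomial algorithm, and Sergeev [7] realized every finite system of intervals as a spectrum. In traditional algebra, J. Rohn [8] characterized the Perron vectors of an interval matrix, and O. Fercoq [9] proved that Perron vector optimization over a polyhedron of matrices is $NP$-hard. We know of no earlier quasi-polynomial algorithm or superpolynomial lower bound for the present problem.

Our algorithm combines two known ideas: the doubling of paths in one-counter systems, due to S. Almagor et al. [10], and N. Megiddo's parametric simulation of a parallel computation [11]. The rate $n^{\Theta(\log n)}$ is familiar from the work of D. Gusfield and P. Carstensen on parametric shortest paths [12, 13]. There the lower bound needs large coefficients of the parameter. Here the eigenvalue enters every arc with the same coefficient, so an optimal path weight has fewer than $n$ breakpoints, and a different construction is needed.

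The exposition is divided into six sections.

The first section fixes the definitions. In the second we describe the eigenvectors with a prescribed eigenvalue, and in the third we let the eigenvalue vary and obtain the algorithm.

The fourth section contains the main construction, an interval matrix that reads the digits of its own eigenvalue. The lower bounds are derived from it in the fifth section.

The sixth section treats other normalizations of eigenvectors.

## 1. Interval matrices and their eigenvectors

### 1.1. Basic definitions

We work in $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$ with $\oplus=\max$ and $\odot=+$. Matrix products are taken in this semiring, so $(Ax)_i=\max_j(a_{ij}+x_j)$. The signs $+$ and $-$ have their usual meaning, and a scalar is added to a vector or matrix entrywise.

An *interval matrix* $\mathbf A=[\underline A,\overline A]$ has entries in the strong interval extension of $\mathbb R_{\max}$ [1]. Thus each entry is either $[-\infty,-\infty]$ or a bounded closed real interval. All $A\in\mathbf A$ have the same graph, with an arc $i\to j$ whenever $a_{ij}\ne-\infty$. We always assume that $n\ge2$ and that $\mathbf A$ is *irreducible*, i.e., that this graph is strongly connected.

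An irreducible matrix $A$ has a single eigenvalue $\lambda(A)$, equal to the greatest mean weight of a cycle, and its eigenvectors have finite coordinates [2]. As $A$ runs over $\mathbf A$, the eigenvalue fills the interval $[\underline\lambda,\overline\lambda]=[\lambda(\underline A),\lambda(\overline A)]$, whose ends are computable in polynomial time.

Define the *united eigenvector set*
$$V(\mathbf A)=\{\,x\in\mathbb R^n\mid x_1=0,\ Ax=\lambda(A)+x\text{ for some }A\in\mathbf A\,\}.$$
Let $a$ be the greatest absolute value of a finite bound in $\mathbf A$. Every eigenvector satisfies $x_j-x_i\le 2a$ along each arc $i\to j$. Hence $V(\mathbf A)$ lies in $[-2an,2an]^n$; it is also closed, and so compact. We consider two problems.

- The *hull problem*: find the least interval vector (box) containing $V(\mathbf A)$.
- The *box problem*: decide whether a given box meets $V(\mathbf A)$.

In algorithmic statements the data are rational. An *operation* is an arithmetic operation or a comparison on numbers whose length is polynomial in that of the input.

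**Example 1.1.** Let
$$\mathbf A=\begin{pmatrix}[0,1]&[-1,-1]\\ [0,1]&[-\infty,-\infty]\end{pmatrix}.$$
Then $\lambda(A)=a_{11}$, and the normalized eigenvector is $(0,a_{21}-a_{11})$. So $V(\mathbf A)=\{0\}\times[-1,1]$, although $\underline A$ and $\overline A$ have the same eigenvector $(0,0)$.

### 1.2. Two known results

**Lemma 1 (Cechlárová [3]).** *Let $x\in\mathbb R^n$ and $\lambda\in\mathbb R$. There exists $A\in\mathbf A$ with $Ax=\lambda+x$ iff*
$$\underline Ax\le\lambda+x\le\overline Ax.$$

*Proof.* Necessity follows from monotonicity. For sufficiency take $a_{ij}=\min(\overline a_{ij},\lambda+x_i-x_j)$. The left inequality gives $A\ge\underline A$, and the right one gives $Ax=\lambda+x$. ∎

The *Exponential Time Hypothesis* (ETH) asserts that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{\varepsilon\nu})$. R. Impagliazzo, R. Paturi and F. Zane [14] proved that *under ETH, 3-colourability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$.*

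## 2. Eigenvectors with a prescribed eigenvalue

### 2.1. The greatest eigenvector below a given vector

Fix $\lambda\in[\underline\lambda,\overline\lambda]$ and put $L=\underline A-\lambda$, $U=\overline A-\lambda$. By Lemma 1, the unnormalized eigenvectors with eigenvalue $\lambda$ form the set
$$V_\lambda=\{\,x\in\mathbb R^n\mid Lx\le x\le Ux\,\}.$$
This set is nonempty and is closed under $\oplus$ and under addition of constants.

Put $h=\lceil\log_2n\rceil$ and let $E$ be the unit matrix. Since $L$ has no cycle of positive weight, its closure is $L^*=(E\oplus L)^{2^h}$. All entries of $L^*$ are finite.

Let $c\in(\mathbb R\cup\{+\infty\})^n$ have at least one finite coordinate, and define
$$d_k=\min_i\,(c_i-L^*_{ik}).\tag{1}$$
The vector $d$ is finite, $d\le c$, and $Ld\le d$. Moreover, if $Lx\le x\le c$, then $L^*x=x\le c$, whence $x\le d$.

**Lemma 2.** *The set $\{x\in V_\lambda\mid x\le c\}$ has a greatest element $g=g(\lambda,c)$. It is the greatest real solution of the system $x\le d$, $x\le Ux$.*

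*Proof.* Every element of this nonempty set solves the system. The solution set of the system is closed, bounded above and closed under $\oplus$, so it has a greatest element $g$. Put $y=g\oplus Lg$. Then $y\le d$, since $Lg\le Ld\le d$. Also $y\le Ug\le Uy$, since $L\le U$. Hence $y\le g$. This means that $Lg\le g$, so $g\in V_\lambda$. ∎

Give the arcs new weights
$$W_{ij}=U_{ij}+d_j-d_i.$$
Then $z=g-d$ is the greatest real solution of $z\le0$, $z\le Wz$. In other words, $-z$ is the least initial credit in a one-player energy game.

For a path $\pi$, write $w(\pi)$ for its $W$-weight. Write $\mu(\pi)$ for the infimum of the weights of its initial segments, the empty segment included. This definition of $\mu$ also applies to infinite paths. A *lasso* is an infinite path that visits distinct nodes $i_0,\dots,i_t$, returns to one of them, and repeats the resulting cycle forever, the cycle having nonnegative weight. For a lasso, $\mu$ equals $\mu(i_0,\dots,i_t)$.

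**Lemma 3.** *The number $z_i$ is the maximum of $\mu(\omega)$ over all infinite paths $\omega$ starting at $i$. The maximum is attained on a lasso.*

*Proof.* Let $y_i$ be the supremum of these values. Then $y\le0$, and removing the first arc of a path shows that $y\le Wy$. So $y\oplus z$ is a real solution, and $y\le z$.

Conversely, for each $j$ choose a successor $j'$ with $z_j\le W_{jj'}+z_{j'}$, and follow successors from $i$. Summing these inequalities around the cycle that is reached shows that its weight is nonnegative. An initial segment ending at $j$ has weight at least $z_i-z_j\ge z_i$. ∎

### 2.2. A doubling formula

We next compute $z$ in $O(\log n)$ stages, adapting the idea of [10]. Call a path *safe* if $\mu=0$. For finite paths,
$$\mu(\pi)\le w(\pi),\qquad \mu(\pi_1\pi_2)=\min\bigl(\mu(\pi_1),\,w(\pi_1)+\mu(\pi_2)\bigr).$$
A *lowest point* of $\pi$ is the end of an initial segment of least weight. Cutting there gives $\pi=\pi_1\pi_2$, where $w(\pi_1)=\mu(\pi_1)=\mu(\pi)$ and $\pi_2$ is safe.

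Among the paths from $i$ to $j$ of length at most one, let $P^0_{ij}$ be the greatest weight of a safe path, and let $Q^0_{ij}$ be the greatest value of $\mu$. An empty maximum is $-\infty$. Define
$$
\begin{aligned}
P^{t+1}_{ij}&=\max_{k,l}\,\{\,P^t_{ik}+Q^t_{kl}+P^t_{lj}\mid P^t_{ik}+Q^t_{kl}\ge0\,\},\\
Q^{t+1}_{ij}&=\max_{k,l}\,\min\bigl(Q^t_{ik},\ Q^t_{ik}+P^t_{kl}+Q^t_{lj}\bigr).
\end{aligned}\tag{2}
$$

**Proposition 1.** *Let $Z$ be the set of nodes $k$ such that $P^h_{kl}+W_{lk}\ge0$ for some $l$. Then*
$$g_i=d_i+\max_{k\in Z}Q^h_{ik}.\tag{3}$$

*Proof.* We prove two assertions by induction on $t$.

(i) If $P^t_{ij}$ is finite, some safe path from $i$ to $j$ has weight at least $P^t_{ij}$. If $Q^t_{ij}$ is finite, some path from $i$ to $j$ has $\mu\ge Q^t_{ij}$.

(ii) Every path $\pi$ from $i$ to $j$ of length at most $2^t$ satisfies $\mu(\pi)\le Q^t_{ij}$. If it is safe, it also satisfies $w(\pi)\le P^t_{ij}$.

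Both hold for $t=0$. For the step in (i), concatenate the three paths supplied by (i) for a maximizing term of (2). In the first formula the side condition makes the concatenation safe, and its weight is at least the stated sum. In the second formula the concatenation has $\mu\ge Q^t_{ik}+\min(0,P^t_{kl}+Q^t_{lj})$.

For the step in (ii), divide $\pi$ into two parts of length at most $2^t$. If $\pi$ is safe, cut the second part at a lowest point. This gives $\pi=\pi_1\pi_2\pi_3$ with $\pi_1,\pi_3$ safe and
$$w(\pi_1)+\mu(\pi_2)\ge0,\qquad w(\pi)=w(\pi_1)+\mu(\pi_2)+w(\pi_3).$$
Hence $w(\pi)\le P^{t+1}_{ij}$. For arbitrary $\pi$, cut the first part at a lowest point instead. Then $\pi_2$ is safe and
$$\mu(\pi)=\mu(\pi_1)+\min\bigl(0,\,w(\pi_2)+\mu(\pi_3)\bigr)\le Q^{t+1}_{ij}.$$

By (i), every $k\in Z$ is the start of a safe closed path of positive length. Repeating it gives a safe infinite path. Appending this to a path from $i$ to $k$ does not change $\mu$, so $z_i\ge Q^h_{ik}$ by Lemma 3.

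Conversely, take a lasso from $i$ with $\mu=z_i$, and let $k$ be a lowest point of its cycle. The cycle has nonnegative weight, so it is safe when read from $k$. Thus $k\in Z$ by (ii). The lasso reaches $k$ in fewer than $n$ steps, so (ii) gives $Q^h_{ik}\ge z_i$. ∎

## 3. Exact outer estimates of the united eigenvector set

### 3.1. A quasi-polynomial algorithm

By a *cell* we mean a point or an open interval of the real line.

**Proposition 2.** *For any $c$, one can find in $n^{O(\log n)}$ operations a partition of $[\underline\lambda,\overline\lambda]$ into $n^{O(\log n)}$ cells, together with an affine expression for $g(\lambda,c)$ on each cell.*

*Proof.* The vector $g$ is obtained by $h$ squarings of $E\oplus L$, formula (1), the formation of $W,P^0,Q^0$, then $h$ applications of (2), and finally formula (3). This makes $O(\log n)$ stages. Each stage forms $n^{O(1)}$ signed sums of at most three earlier quantities. It selects its results by comparing these sums with one another and with zero.

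Suppose that on some cell each earlier quantity is an affine function of $\lambda$ or is identically infinite. The zeros of the finite sums and of their pairwise differences divide the cell into $n^{O(1)}$ smaller cells; identically zero functions are ignored. On each smaller cell all comparisons have fixed outcomes, so the new quantities are again affine or infinite.

After the last stage there are $n^{O(\log n)}$ cells. The number of summands at most triples at each stage. Hence every affine function that occurs is a signed sum of $n^{O(1)}$ input numbers and copies of $\lambda$, and all numbers have polynomial length. ∎

**Theorem 1.** *The hull problem and the box problem can be solved in $n^{O(\log n)}$ operations. The intersection of $V(\mathbf A)$ with any box has at most $n^{O(\log n)}$ connected components.*

*Proof.* Let $c^{(i)}$ have $0$ in position $i$ and $+\infty$ elsewhere. Since $V_\lambda$ is invariant under addition of constants,
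$$\delta_{ij}:=\max_{x\in V(\mathbf A)}(x_j-x_i)=\sup_\lambda g_j(\lambda,c^{(i)}).$$
The supremum is read off from Proposition 2. The $j$th coordinate of the hull is $[-\delta_{j1},\delta_{1j}]$.

Let $\mathbf x=[\underline x,\overline x]$ be a box. We may assume $\underline x_1=\overline x_1=0$. The set $V_\lambda$ meets $\mathbf x$ iff $g(\lambda,\overline x)\ge\underline x$. On each cell this is a system of linear inequalities in $\lambda$, whose solution set $J$ is an interval, possibly empty. This solves the box problem.

For $\lambda\in J$, any $x\in V_\lambda\cap\mathbf x$ is joined to $g=g(\lambda,\overline x)$ within $V_\lambda\cap\mathbf x$ by the path $x\oplus(g-s)$, $s\ge0$. Also, $g$ is continuous on $J$. So each cell contributes at most one connected set. ∎

**Remark 3.1.** A cell is specified by $O(\log^2n)$ bits, from which it can be reconstructed in polynomial time. The algorithm therefore needs only polynomial memory. The box problem can be solved with $O(\log^2n)$ nondeterministic bits, as can the problems studied in [15].

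### 3.2. Small integer data

The following observation is in the spirit of [6]. It shows that a superpolynomial lower bound requires entries longer than $O(\log n)$ bits.

**Proposition 3.** *If the finite bounds in $\mathbf A$ are integers and all widths are at most $\Delta$, then the hull problem can be solved in $n^{O(1)}(\Delta+1)$ operations.*

*Proof.* Let $\delta_{ij}$ be attained at $\lambda^*$. Take the lasso $i_0=j,i_1,\dots,i_t,\dots$ given by Lemma 3 for $\lambda^*$ and $c^{(i)}$. Let $\kappa$ be the mean $\overline A$-weight of its cycle; then $\lambda^*\le\kappa\le\overline\lambda$. For $\lambda\in[\underline\lambda,\kappa]$ the same path is a lasso, so
$$g_j(\lambda,c^{(i)})\ge\min_{0\le s\le t}\bigl(\overline a_{i_0i_1}+\dots+\overline a_{i_{s-1}i_s}-s\lambda+d_{i_s}(\lambda)\bigr),$$
with equality at $\lambda^*$.

By (1), the right side is a minimum of affine functions with integer coefficients and slopes in $(-n,n)$. Its maximum on $[\underline\lambda,\kappa]$ is therefore attained at a fraction with denominator at most $2n$. Since $\overline\lambda-\underline\lambda\le\Delta$, there are $O(n^2(\Delta+1))$ such fractions to try. ∎

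## 4. Networks with a counter

### 4.1. Basic definitions

A *network* is a finite acyclic directed graph without multiple arcs, with a source and a sink, such that every node lies on a path from the source to the sink. Such paths are called *runs*. The arcs have integer weights. Some nodes carry a *test*
$$C+p\lambda\ge\theta,$$
with an integer *slope* $p$ and an integer *threshold* $\theta$. The *size* of a network is the number of its nodes and arcs.

Let $\lambda$ and an initial value $C_0$ be given. Along a run, the *counter* $C$ equals $C_0$ plus the weight traversed so far. The run is *admissible* if it passes all the tests it meets. Its total weight is its *gain*.

We write $[C+p\lambda\ge\theta]$ for a single tested node and $[\text{add }w]$ for a single arc. Networks can be joined in series, denoted by a dot, or in parallel, using auxiliary arcs of weight zero.

Fix integers $k\ge1$ and $b\ge2$. Put
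$$u_j=(8kb)^{k+1-j}\quad(1\le j\le k+1),\qquad \rho_j=b\,u_{j+1}\quad(0\le j\le k).$$
For digits $\alpha_1,\dots,\alpha_j\in\{0,\dots,b-1\}$ let
$$S_j=\sum_{i\le j}\alpha_iu_i,\qquad I(\alpha_1,\dots,\alpha_j)=[S_j,\,S_j+\rho_j].$$
Let $\Lambda_j$ be the union of these intervals; in particular, $S_0=0$ and $\Lambda_0=[0,\rho_0]$. For $1\le j\le k$ we have
$$k\rho_j=u_j/8,\qquad (b-1)u_j+\rho_j<\rho_{j-1}.\tag{4}$$
So the intervals of level $j$ are disjoint, and each lies in its parent interval of level $j-1$. Thus every $\lambda\in\Lambda_j$ has well-defined digits $\alpha_1,\dots,\alpha_j$ and truncations $S_0,\dots,S_j$.

### 4.2. Reading the digits of the parameter

A test can see the $j$th digit of $\lambda$ only if the counter cancels the preceding digits. Also, a larger counter is always better, so a guessed digit can be checked from one side only, and that side must be the one on which a wrong guess would be profitable. We meet both requirements by moving the preceding digits to a suitable multiple before treating the $j$th digit, and moving them again afterwards. As in the Tower of Hanoi, this doubles the size at each level. The number of values distinguished is meanwhile multiplied by $b$.

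**Lemma 4.** *Let $0\le j\le k$, and let $p,p'$ be integers with $|p|,|p'|\le k-j$. There is a network $T_j(p,p')$ of size $O(2^jb)$, with slopes of absolute value at most $k$, that has the following properties for every $\lambda\in\Lambda_j$.*

*(a) If $C_0\le pS_j+k\rho_j$, then every admissible run has gain at most $(p'-p)S_j$.*

*(b) If $C_0\ge pS_j-k\rho_j$, then some admissible run has gain exactly $(p'-p)S_j$.*

*Proof.* For $j=0$ take a single untested node. Let $j\ge1$. Put $\sigma=1$ if $p'\ge p$ and $\sigma=-1$ otherwise, and let $q=p-\sigma$. Then $|q|\le k-j+1\le k$. Let $D$ be the parallel connection of the $b$ networks
$$[\,C-q\lambda\ge\sigma\beta u_j-u_j/2\,]\cdot[\,\text{add }(p'-p)\beta u_j\,],\qquad\beta=0,\dots,b-1.$$
Define
$$T_j(p,p')=T_{j-1}(p,q)\cdot D\cdot T_{j-1}(q,p').$$
The bounds on size and slopes follow by induction.

Write $\eta=C_0-pS_j$ and $r=\lambda-S_j\in[0,\rho_j]$. The initial value and the intended values on entering the second and third factors are
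$$
\begin{aligned}
C_0&=pS_{j-1}+p\alpha_ju_j+\eta,\\
C_1&=qS_{j-1}+p\alpha_ju_j+\eta,\\
C_2&=qS_{j-1}+p'\alpha_ju_j+\eta.
\end{aligned}
$$
By (4),
$$\max(|p|,|p'|)\,\alpha_ju_j+k\rho_j\le k\rho_{j-1},\tag{5}$$
and
$$C_1-q\lambda=\sigma\alpha_ju_j+\eta-qr,\qquad |qr|\le u_j/8.\tag{6}$$

(a) Here $\eta\le k\rho_j=u_j/8$. By (5), the induction hypothesis applies to the first factor. Its gain is at most $(q-p)S_{j-1}$, so the run enters $D$ with counter at most $C_1$. If it passes branch $\beta$, then (6) gives
$$\sigma\beta u_j-u_j/2\le\sigma\alpha_ju_j+u_j/4.$$
As the digits are integers, $\sigma\beta\le\sigma\alpha_j$. By the choice of $\sigma$, the gain in $D$ is at most $(p'-p)\alpha_ju_j$.

The counter is now at most $C_2$. By (5) the induction hypothesis applies to the third factor, whose gain is at most $(p'-q)S_{j-1}$. The three bounds add up to $(p'-p)S_j$.

(b) Here $\eta\ge-k\rho_j=-u_j/8$. By (5) and induction, the first factor has an admissible run ending with counter $C_1$. By (6), the branch $\beta=\alpha_j$ can then be passed, and it leads to $C_2$. By (5) and induction, the third factor has an admissible run of gain $(p'-q)S_{j-1}$. ∎

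For $1\le j\le k$ and a digit $\beta$, define the network
$$
\begin{aligned}
R_{j,\beta}={}&T_{j-1}(0,1)\cdot[\,C-\lambda\ge-\beta u_j-\rho_j\,]\cdot T_{j-1}(1,-1)\\
&\cdot[\,C+\lambda\ge\beta u_j\,]\cdot T_{j-1}(-1,0).
\end{aligned}
$$

**Lemma 5.** *Let $\lambda\in\Lambda_{j-1}$.*

*(a) If $C_0\le0$ and $R_{j,\beta}$ has an admissible run, then this run has gain at most zero, $\lambda\in\Lambda_j$, and $\alpha_j=\beta$.*

*(b) If $C_0=0$, $\lambda\in\Lambda_j$ and $\alpha_j=\beta$, then $R_{j,\beta}$ has an admissible run of gain zero.*

*Proof.* Apply Lemma 4(a) three times. The counter is at most $S_{j-1}$ at the first displayed test and at most $-S_{j-1}$ at the second, and the total gain is at most zero. The two tests therefore imply
$$\beta u_j\le\lambda-S_{j-1}\le\beta u_j+\rho_j.$$
This proves (a). In case (b), Lemma 4(b) supplies a run on which these bounds for the counter and the gain are equalities, and both tests are passed. ∎

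### 4.3. Realization by interval matrices

In the next construction the eigenvalue plays the role of $\lambda$, and the tests are enforced by arcs whose weights are known exactly.

**Lemma 6.** *Let a network of size $N$ have slopes of absolute value at most $k$. Let $\Lambda$ be the set of $\lambda$ for which it has an admissible run with $C_0=0$. Suppose $\Lambda\subset[0,R]$, where $R$ is a positive integer. Then one can construct an irreducible interval matrix $\mathbf A$ of order $O(N^2+k)$, with integer bounds, such that:*

- *every $A\in\mathbf A$ has exactly one eigenvector $x(A)$ with $x_1(A)=0$;*
- *$x_2(A)\le0$ for all $A\in\mathbf A$;*
- *$\{\,\lambda(A)\mid A\in\mathbf A,\ x_2(A)=0\,\}=\Lambda$.*

*The construction takes time polynomial in $k$ and in the length of the description of the network and of $R$.*

*Proof.* Put in front of the network a path of $k+1$ arcs of weight zero whose last node carries the test $C\ge0$. Number the nodes in topological order, starting from zero. Subdivide the arcs by untested nodes, preserving their total weights, so that all paths from the source to any node $v$ have the same length $t(v)$. These changes add $O(N^2+k)$ nodes and do not affect $\Lambda$. For a node $v$ with test $C+p_v\lambda\ge\theta_v$, put
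$$\ell(v)=t(v)+p_v\ge1.$$

Call the source node $2$, and add a new node $1$. Let $T$ be the length of a run, and let $H$ be the sum of the absolute values of all weights and thresholds. Put $M=3H+(T+1)R$. The graph of $\mathbf A$ has the following arcs.

- Each network arc of weight $w$ has the interval $[-M,w]$. An arc from the sink to node $1$ has the interval $[-M,M]$.
- A loop at node $1$ has the interval $[0,R]$. An arc $1\to2$ has the interval $[0,0]$.
- A chain $1=y_0\to y_1\to\dots\to y_m$, where $m=\max_v\ell(v)-1$, has the interval $[0,0]$ on each arc.
- For each tested node $v$, an arc $y_{\ell(v)-1}\to v$ has the interval $[\theta_v,\theta_v]$.

This graph is strongly connected, and it becomes acyclic when node $1$ is removed. So the eigenvector equations for the nodes other than $1$ determine $x$ from $\lambda(A)$ and $x_1=0$. This proves the first assertion.

Let $Ax=\lambda+x$ with $A\in\mathbf A$ and $x_1=0$. Sum the inequalities $a_{ij}+x_j\le\lambda+x_i$ along the chain from $1$ to a tested node $v$. This gives
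$$x_v\le\ell(v)\lambda-\theta_v.\tag{7}$$
Starting at node $2$, follow arcs attaining the maxima in the eigenvector equations. This produces a run. If $C_v$ denotes its counter at $v$, then $x_2\le C_v-t(v)\lambda+x_v$. With (7), we obtain
$$x_2\le C_v+p_v\lambda-\theta_v$$
at every tested node of the run. The first test gives $x_2\le0$. If $x_2=0$, the run is admissible, so $\lambda\in\Lambda$.

Conversely, let $\lambda\in\Lambda$, and fix an admissible run with counter values $C_v$ and gain $G$. Choose $A\in\mathbf A$ as follows. The loop has weight $\lambda$. The arcs of the run have their upper weights, and all other network arcs have weight $-M$. The arc from the sink has weight $(T+1)\lambda-G$, whose absolute value is at most $(T+1)R+H$.

Put $x_1=0$ and define the other coordinates by the equations $(Ax)_v=\lambda+x_v$, $v\ne1$. Thus $x_v$ is the greatest $(A-\lambda)$-weight of a path from $v$ that stops on first reaching node $1$.

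For $v$ on the run, following the rest of the run gives the weight $t(v)\lambda-C_v\ge-H$. Any other path from a network node uses an arc of weight $-M$. Since $\lambda\ge0$, its weight is at most
$$-M+H+\bigl((T+1)R+H\bigr)=-H.$$
Hence $x_v=t(v)\lambda-C_v$ on the run, and $x_v\le-H$ at the other network nodes. In particular, $x_2=0$.

Inequality (7) now holds at every tested node: on the run by admissibility, and elsewhere because $\theta_v\le H$. Downward induction along the chain gives $x_{y_r}\le r\lambda$ for $r\ge1$. Every term in $(Ax)_1$ is therefore at most $\lambda$, and the loop gives exactly $\lambda$. So $Ax=\lambda+x$. ∎

A *program* is a nondeterministic branching program on the digits $\alpha_1,\dots,\alpha_k$. That is, it is an acyclic directed multigraph with a source and a sink, every node lying on a path between them, in which each arc is labelled by a condition $\alpha_j=\beta$. It *accepts* $\alpha=(\alpha_1,\dots,\alpha_k)$ if all labels on some path from the source to the sink are true.

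We can now show that *the set of eigenvalues at which a bound of the hull is attained can be prescribed by an arbitrary program.*

**Theorem 2.** *Given a program with $s\ge1$ arcs, one can construct in time $(2^kbs)^{O(1)}$ an irreducible interval matrix $\mathbf A$ with the following properties.*

- *Its order satisfies $2^{k-1}\le n\le(2^kbs)^{O(1)}$, and its finite bounds are integers of $O(k\log(kb)+\log s)$ bits.*
- *Every $A\in\mathbf A$ has exactly one normalized eigenvector $x(A)$, and $x_2(A)\le0$.*
- *The set $\{\lambda(A)\mid A\in\mathbf A,\ x_2(A)=0\}$ is the union of the intervals $I(\alpha)$ over all accepted $\alpha$.*

*Proof.* Let $F_j$ be the parallel connection of $R_{j,0},\dots,R_{j,b-1}$. Obtain a network $\Pi$ from the program by replacing each arc labelled $\alpha_j=\beta$ with a copy of $R_{j,\beta}$. Consider
$$[\,C+\lambda\ge0\,]\cdot[\,C-\lambda\ge-\rho_0\,]\cdot F_1\cdots F_k\cdot\Pi$$
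with $C_0=0$.

Suppose it has an admissible run. The first two tests give $\lambda\in\Lambda_0$. By Lemma 5(a), applied successively, the counter is nonpositive between the blocks $R_{j,\beta}$, and passing $F_j$ forces $\lambda\in\Lambda_j$. The same lemma shows that all labels on the path taken through $\Pi$ are true. Thus $\lambda\in I(\alpha)$ for an accepted $\alpha$. Conversely, for any such $\lambda$, Lemma 5(b) supplies an admissible run.

The network has size $O(2^kb(b+s))$ and at least $2^{k-1}$ nodes. Its weights and thresholds are $O(kb\,u_1)$. It remains to apply Lemma 6 with $R=\rho_0$. ∎

## 5. Application to lower bounds

### 5.1. Running time

**Theorem 3.** *Under ETH, neither the hull problem nor the box problem can be solved in time $n^{o(\log n)}$. This remains true if the finite bounds are integers of $O(\log^2n)$ bits and every $A\in\mathbf A$ has exactly one normalized eigenvector.*

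*Proof.* Take a graph with $\nu$ vertices and at least one edge. Put $k=\lceil\sqrt\nu\,\rceil$ and $b=3^k$. Divide the vertices into $k$ groups of at most $k$ vertices, and let the digit $\alpha_j$ encode a 3-colouring of the $j$th group.

For an edge with ends in groups $i$ and $j$, possibly equal, consider all pairs of digits $(\beta,\beta')$ that give its ends different colours. For each pair form a path of two arcs labelled $\alpha_i=\beta$ and $\alpha_j=\beta'$. Connect these paths in parallel, and connect the blocks for all edges in series. The resulting program has at most $2\nu^2b^2$ arcs and accepts exactly the proper colourings.

Theorem 2 gives, in time $2^{O(k)}$, a matrix of order $n=2^{\Theta(k)}$ with bounds of $O(k^2)=O(\log^2n)$ bits. The graph is 3-colourable iff the upper bound of the second coordinate of the hull is zero. Equivalently, $V(\mathbf A)$ meets the box given by $x_1=x_2=0$ and $|x_i|\le2an$, with $a$ as in subsection 1.1.

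An algorithm running in time $n^{o(\log n)}$ would thus decide 3-colourability in time $2^{o(k^2)}=2^{o(\nu)}$. ∎

**Corollary.** *Under ETH, the hull problem and the box problem are neither solvable in polynomial time nor $NP$-hard.*

*Proof.* The first assertion follows from Theorem 3. If either problem were $NP$-hard, Theorem 1 would give a quasi-polynomial algorithm for satisfiability, contrary to ETH. ∎

**Remark 5.1.** The weaker assumption $FPT\ne W[1]$ already excludes polynomial time. Indeed, the same construction expresses the existence of a $k$-clique in a graph with $b$ vertices by a program with at most $k^2b^2$ arcs. The corresponding matrix is constructed in time $2^{O(k)}b^{O(1)}$.

### 5.2. Connected components

The next result needs no complexity assumption.

**Theorem 4.** *Over all irreducible interval matrices of order at most $n$ and all boxes $\mathbf x$, the greatest number of connected components of $V(\mathbf A)\cap\mathbf x$ is $n^{\Theta(\log n)}$. The lower bound is attained by the set of points of $V(\mathbf A)$ at which $x_2$ is maximal.*

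*Proof.* The upper bound is part of Theorem 1. For the lower bound take $b=2^k$ and the program consisting of $b$ parallel arcs labelled $\alpha_1=\beta$, $0\le\beta<b$. It accepts everything. Theorem 2 gives a matrix of order $2^{O(k)}$ such that the eigenvalues belonging to
$$\mathcal E=\{\,x\in V(\mathbf A)\mid x_2=0\,\}$$
form the set $\Lambda_k$. This set consists of $2^{k^2}$ disjoint closed intervals. The set $\mathcal E$ is the intersection of $V(\mathbf A)$ with a box, and $x_2$ is maximal exactly on $\mathcal E$.

By Lemma 1, the eigenvalues with which a given $x\in\mathcal E$ occurs form an interval with left end
$$\varphi(x)=\max_i\bigl((\underline Ax)_i-x_i\bigr).$$
This interval lies in $\Lambda_k$, and every point of $\Lambda_k$ belongs to such an interval. So $\varphi\colon\mathcal E\to\Lambda_k$ is continuous and its image meets every component of $\Lambda_k$. Hence $\mathcal E$ has at least $2^{k^2}$ components. Taking $k$ to be a sufficiently small constant multiple of $\log n$, rounded down, completes the proof. ∎

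## 6. A generalization: Other normalizations

Let $f\in\mathbb R_{\max}^n$ have at least one finite coordinate. We may normalize eigenvectors by $\max_i(f_i+x_i)=0$ instead of $x_1=0$. The choice $f=(0,\dots,0)$ gives the customary normalization $x_1\oplus\dots\oplus x_n=\mathbf 1$, where $\mathbf 1=0$ is the unity of $\mathbb R_{\max}$.

**Theorem 5.** *For every $f$, the hull of the eigenvectors so normalized can be computed in $n^{O(\log n)}$ operations. Under ETH, it cannot be computed in time $n^{o(\log n)}$ for $f=(0,\dots,0)$.*

*Proof.* The greatest element of $V_\lambda$ below $-f$ is normalized, since otherwise a positive constant could be added to it. Therefore the $j$th coordinate of the hull is
$$\Bigl[-\max_i\,(f_i+\delta_{ji}),\ \sup_\lambda g_j(\lambda,-f)\Bigr],$$
and Proposition 2 applies.

For the lower bound, take the matrix from the proof of Theorem 3 and put $\Gamma=2an+1$. Add $\Gamma$ to its second row and subtract $\Gamma$ from its second column. This increases the second coordinate of every eigenvector by $\Gamma$ and leaves the others unchanged. Now $x_i-x_1<\Gamma$ for $i\ne2$, and $x_2-x_1\le\Gamma$, with equality attainable iff the graph is 3-colourable. Under the normalization $\max_ix_i=0$, the lower bound of the first coordinate thus equals $-\Gamma$ iff the graph is 3-colourable. ∎

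## References

1. G. L. Litvinov and A. N. Sobolevskiĭ, Idempotent interval analysis and optimization problems, *Reliable Computing* **7** (2001), 353–377.
2. F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, *Synchronization and Linearity*, Wiley, 1992.
3. K. Cechlárová, Eigenvectors of interval matrices over max-plus algebra, *Discrete Appl. Math.* **150** (2005), 2–15.
4. M. Gavalec, J. Plavka and D. Ponce, Tolerance types of interval eigenvectors in max-plus algebra, *Inform. Sci.* **367–368** (2016), 14–27.
5. M. Gazda and J. Plavka, Controllable and tolerable generalized eigenvectors of interval max-plus matrices, *Kybernetika* **57** (2021), 922–938.
6. S. Gaubert and S. Sergeev, The level set method for the two-sided max-plus eigenproblem, *Discrete Event Dyn. Syst.* **23** (2013), 105–134.
7. S. Sergeev, On the problem $Ax=\lambda Bx$ in max algebra: every system of intervals is a spectrum, *Kybernetika* **47** (2011), 715–721.
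8. J. Rohn, Perron vectors of an irreducible nonnegative interval matrix, *Linear Multilinear Algebra* **54** (2006), 399–404.
9. O. Fercoq, Perron vector optimization applied to search engines, arXiv:1111.2234.
10. S. Almagor, N. Cohen, G. A. Pérez, M. Shirmohammadi and J. Worrell, Coverability in 1-VASS with disequality tests, *Proc. CONCUR 2020*; arXiv:1902.06576.
11. N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, *J. ACM* **30** (1983), 852–865.
12. D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.
13. P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.
14. R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* **63** (2001), 512–530.
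15. C. H. Papadimitriou and M. Yannakakis, On limited nondeterminism and the complexity of the V-C dimension, *J. Comput. System Sci.* **53** (1996), 161–170.
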